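\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\nil}{[\,]}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\pr}[1]{\mathit{#1}}

\begin{document}

\title{When Local Variables Can Be Eliminated from\\
Locally Stratified Constraint Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Local variables obstruct the unfolding of negative literals. We determine when
they can be eliminated from locally stratified constraint logic programs under
the perfect model semantics. Programs may use lists, auxiliary predicates,
domain elements as constants, and quantifier-free constraints over a finite
signature. Our main theorem is about domains whose quantifier-free types form
hyperarithmetical sets, also relative to parameters. These include all
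computable structures and the fields of real and complex numbers. Over such a
domain, elimination is always possible if and only if the domain realizes
countably many quantifier-free types and becomes homogeneous when finitely many
elements are named. Over the ordered reals, with linear or polynomial
constraints, a predicate can be defined without local variables if and only if
it is Borel, and a program with eleven clauses and one negation defines a
predicate which is not. If the result has to be correct in all models of a
complete decidable theory with quantifier elimination, then elimination from
parameter-free programs is always possible if and only if the theory has
finitely many inequivalent formulas in each finite set of variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the transformational approach to logic programming, a specification is first
written as a program and then rewritten into a better program with the same
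meaning. Specifications usually contain quantifiers. Once they are put in
clausal form, existential quantifiers show up as \emph{local variables}, that
is, variables of the body of a clause which are absent from its head. Universal
quantifiers show up as local variables below a negation.

Fioravanti, Pettorossi, and Proietti~\cite{FPP04} proposed rules for
transforming such programs, in the setting of locally stratified constraint
logic programs. Their most distinctive rule is \emph{negative unfolding}, which
replaces a negated atom by the negation of its definition. This rule cannot be
applied if the definition has a local variable whose value is not given by a
term. Accordingly, each of the three derivations in~\cite{FPP04} first removes
the local variables of some predicates, and the elimination of local variables
is the first of the strategies which that paper proposes for further
development. Strategies for this task have since been designed, in particular
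for programs on lists of real numbers~\cite{PPS06}. They do not always succeed.

In this paper we ask whether such failures are due to the strategies or to the
task. Given a locally stratified program, is there an equivalent locally
stratified program without local variables? Over the natural numbers there is an
obvious idea: replace a local variable by a search, as in the step from $P_1$ to
$P_2$.

\smallskip
\begin{center}
\begin{tabular}{llll}
$P_1$:~~ & $q(X)\leftarrow r(X,Y)$\hspace*{15mm} & $P_2$:~~ &
   $q(X)\leftarrow s(X,0)$\\
 & & & $s(X,Y)\leftarrow r(X,Y)$\\
 & & & $s(X,Y)\leftarrow s(X,Y\!+\!1)$
\end{tabular}
\end{center}
\smallskip

\noindent Over the real or the complex numbers no search visits all values. One
may try to search through symbolic descriptions of the values instead. But then
the constraints have to be evaluated by user defined predicates, and this may
destroy local stratification.

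\begin{example}\label{ex:guard}
Over the natural numbers, the clause
\[ \pr{even}(X)\leftarrow X\!=\!Y\!+\!1\wedge\neg\pr{even}(Y) \]
is locally stratified, because only the instances which satisfy the constraint
are taken into account. Let us replace the constraint by an equivalent user
defined atom $\pr{succ}(X,Y)$. The new clause has the instance
$\pr{even}(1)\leftarrow\pr{succ}(1,1)\wedge\neg\pr{even}(1)$, and so it is not
locally stratified.
\end{example}

The answer to our question depends on the constraint domain. Throughout,
programs may use lists and may mention elements of the domain, and constraints
are quantifier-free formulas over a finite signature. The \emph{diagram}, or
quantifier-free type, of a tuple of elements records which constraints the tuple
satisfies.

Our main result, Theorem~\ref{th:main}, holds for the domains that we call
\emph{tame}, meaning that their sets of diagrams are hyperarithmetical. It
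states that local variables can be eliminated from all locally stratified
programs over a tame domain if and only if:
\begin{itemize}
\item[(a)] the domain realizes only countably many diagrams, and
\item[(b)] after finitely many elements have been named, tuples with the same
diagram can be extended in the same ways.
\end{itemize}
When these conditions hold, the elimination is done by an algorithm, for each
fixed finite set of constants. The conditions hold for the integers, the
rationals, and finite trees. They also hold for some uncountable domains, such
as the complex numbers and the reals with difference constraints. They fail for
linear inequalities over the reals and for finite sets.

We complete this result in two directions. First, over the ordered reals, with
linear or polynomial constraints, we identify the predicates that can be defined
without local variables: they are the Borel sets (Theorem~\ref{th:reals}). We
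exhibit a small program, with linear constraints and no lists, whose local
variables cannot be eliminated by any correct transformation. Second, we
consider methods that know the domain only through a solver for a complete
decidable theory with quantifier elimination. We characterize the parameter-free
programs, and the theories, for which there is an elimination that is correct in
all models of the theory (Theorem~\ref{th:theory}).

Our positive results are about definability. The transformation we give is not a
derivation by the rules of~\cite{FPP04}, and we make no claim on the efficiency
or the termination of its output. Our negative results apply to every set of
rules which preserves local stratification and perfect models.

Section~\ref{sec:prelim} fixes the language and recalls the facts we need from
descriptive set theory. Section~\ref{sec:race} presents the programs produced by
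our transformation and characterizes what can be defined without local
variables. Section~\ref{sec:elim} contains the elimination theorems, and
Section~\ref{sec:examples} applies them to specific domains.
Section~\ref{sec:related} compares our results with earlier work. The longer
proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}

For background on negation in logic programming and on model theory we refer
to~\cite{ApB94} and~\cite{Hod93}, respectively.

\subsection{Syntax of Constraint Logic Programs}

A \emph{constraint domain} $\D$ is a first order structure with a non-empty
carrier $D$ and finitely many function and predicate symbols, including
equality. As in~\cite{FPP04}, a program may also use any element of $D$ as a
constant. Such constants are called \emph{parameters}.

The set $U$ of \emph{data} is the least set which contains $D$ and a new element
$\nil$, and is closed under a free pairing operation $[\,\cdot\,|\,\cdot\,]$. We
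use the customary list notation, and we identify tuples with lists. The
\emph{numeral} $\overline n$ is the list of $n$ copies of $\nil$. The
\emph{leaves} of a datum are the occurrences of elements of $D$ in it, from left
to right. Its \emph{shape} is what remains when the leaves are replaced by
blanks.

There are \emph{basic variables}, ranging over $D$, and \emph{data variables},
ranging over $U$. \emph{Basic terms} are built from basic variables and
parameters by the function symbols of $\D$. \emph{Terms} are built from basic
terms, data variables, and $\nil$ by pairing. A \emph{constraint} is a boolean
combination of atomic formulas of $\D$ on basic terms and of equations between
terms. We exclude quantifiers from constraints, since a quantified variable
plays the role of a local variable. If $\D$ has quantifier elimination, allowing
all its first order formulas would make no difference.

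An \emph{atom} has the form $p(t)$, where $p$ is a user defined predicate and
$t$ is a term. For $n\geq 2$ we write $p(t_1,\ldots,t_n)$ for
$p([t_1,\ldots,t_n])$. A \emph{clause} has the form
$H\leftarrow\varphi\wedge G$, where $H$ is an atom, $\varphi$ is a constraint,
and $G$ is a finite conjunction of atoms and negated atoms. A \emph{program} is
a finite set of clauses.

\begin{definition}[Local-Free Program]
A \emph{pattern} is a term built by pairing from $\nil$ and pairwise distinct
variables. A clause is \emph{local-free} if its head is $p(t)$ for a pattern $t$
and all variables of the clause occur in $t$. A program is \emph{local-free} if
all its clauses are.
\end{definition}

The restriction to patterns is needed because an interpreted function in a head,
as in $p(X\!+\!Y)\leftarrow q(X,Y)$, hides a local variable. Repeated variables
and constants in a head can be replaced by equations in the body.

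This definition matches the applicability conditions of negative unfolding (rule
R4 of~\cite{FPP04}). If $A$ is an instance of the head of a local-free clause,
the matching substitution meets those conditions for that clause. Conversely,
suppose that R4 applies to $\neg q(Z_1,\ldots,Z_n)$, where the $Z_i$ are
distinct, unconstrained variables. For each clause $K\leftarrow\varphi\wedge G$
used in the unfolding, the rule provides a constraint $\psi$ and a substitution
$\vartheta$ such that the local-free clause
$q(Z_1,\ldots,Z_n)\leftarrow\psi\wedge G\vartheta$ has the same ground instances
with heads of that form.

\subsection{Semantics of Constraint Logic Programs}

A \emph{ground program} is a possibly infinite set of propositional clauses with
finite bodies. The ground program $\pr{ground}(P)$ has the atoms $p(u)$, with
$u\in U$. It consists of the clauses $v(H)\leftarrow v(G)$, where
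$H\leftarrow\varphi\wedge G$ is in $P$ and $v$ is a valuation that satisfies
$\varphi$.

A ground program $\Gamma$ is \emph{locally stratified} if countable ordinals,
called strata, can be assigned to its atoms so that the stratum of the head of
each clause is at least that of each positive body atom, and greater than that
of each negated one. A program $P$ is locally stratified if $\pr{ground}(P)$ is.
It is \emph{stratified} if the stratum can be chosen to depend on the predicate
only.

For a set $M$ of atoms, the \emph{reduct} $\Gamma^M$ is obtained by deleting the
clauses that contain some $\neg A$ with $A\in M$, and then deleting the
remaining negated atoms. $M$ is a \emph{stable model} if it is the least model
of $\Gamma^M$. A locally stratified ground program has exactly one stable model,
which is its \emph{perfect model} $M(\Gamma)$~\cite{ApB94,GeL88,Prz88}. We write
$M(P)$ for $M(\pr{ground}(P))$.

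A predicate $p$ of a locally stratified program $P$ \emph{defines} the relation
$\{u\in U\mid p(u)\in M(P)\}$. A relation is \emph{local-free definable} if it
is defined in some local-free, locally stratified program. We say that
\emph{local variables can be eliminated from} $P$ if all relations defined in
$P$ are local-free definable. By renaming auxiliary predicates apart, one
local-free program then serves for all predicates of $P$.

A \emph{step} in a ground program goes from the head of a clause to an atom in
its body. The step is \emph{negative} if that occurrence is negated. A
\emph{path} is a sequence of consecutive steps, and it is \emph{bad} if it has
infinitely many negative steps.

\begin{lemma}\label{lem:paths}
A locally stratified ground program has no bad path. The converse holds if only
countably many atoms are reachable from each atom.
\end{lemma}

A map $\pi$ from the atoms of a ground program $\Gamma$ to those of a ground
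program $\Delta$ is a \emph{covering} if, for every atom $A$ of $\Gamma$, the
bodies of the clauses of $\Delta$ with head $\pi(A)$ are exactly the images of
the bodies of the clauses of $\Gamma$ with head $A$.

\begin{lemma}\label{lem:cover}
Let $\pi$ be a covering from $\Gamma$ to $\Delta$. Suppose that either
\textup{(i)}~$\Delta$ is locally stratified, or \textup{(ii)}~$\Gamma$ is
locally stratified, $\pi$ is onto, and $\Delta$ has countably many atoms. Then
both programs are locally stratified and $M(\Gamma)=\pi^{-1}(M(\Delta))$.
\end{lemma}

Both lemmas are proved in Appendix~A.

\subsection{Diagrams and Definability}

Let us fix an effective list of all shapes and of all parameter-free atomic
formulas of $\D$ in the variables $z_1,z_2,\ldots$ Let $u$ be a datum with $m$
leaves. Its \emph{diagram} $\dg(u)\in 2^\omega$ marks with~1 the shape of $u$
and the formulas in $z_1,\ldots,z_m$ which are true of the leaves of $u$. For
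$c\in U$ we put
\[ \dg_c(u)=\dg([c|u]),\qquad \Dg=\{\dg(u)\mid u\in U\},\qquad
   \Dg(c)=\{\dg_c(u)\mid u\in U\}. \]
A program or a term has its parameters \emph{in} $c$ if they are leaves of $c$.
We will often use the following observation. If $w$ is the list of the values of
some variables, then from $\dg_c(w)$ one can decide every constraint on these
variables, and compute $\dg_c$ of the value of every term in these variables,
provided that the parameters are in $c$.

A set is $\Sigma^1_1(z)$ if it is defined by an arithmetical formula with oracle
$z\in2^\omega$, preceded by existential quantifiers over sets of natural
numbers. It is $\Delta^1_1(z)$, or \emph{hyperarithmetical in} $z$, if both it
and its complement are $\Sigma^1_1(z)$. We omit $z$ if there is no oracle. A
subset of $2^\omega$ is \emph{analytic} iff it is $\Sigma^1_1(z)$ for some $z$.
If $e$ is hyperarithmetical in $z$, every $\Sigma^1_1(e)$ set is
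$\Sigma^1_1(z)$. By $\mathcal O$ we denote Kleene's complete $\Pi^1_1$ set. We
use the following known results. For F1--F6 see~\cite{Kec95,Mos09,Sac90}.

\begin{itemize}
\item[F1.] (Normal form) Every $\Sigma^1_1$ set $A\subseteq 2^\omega$ is the set
of all $x$ such that $T(x)$ has an infinite branch, where $T(x)$ is a non-empty
tree of finite sequences of natural numbers. Membership in $T(x)$ is decided by
a machine with oracle $x$ that always halts and can be computed from the
definition of $A$.
\item[F2.] (Suslin) In standard Borel spaces, images and preimages of analytic
sets under Borel maps are analytic, and a set is Borel iff it and its complement
are analytic. The set of trees with an infinite branch is not Borel.
\item[F3.] (Lusin--Novikov) If a Borel subset of $X\times Y$ has a countable
section over every point of $X$, then its projection to $X$ is Borel.
\item[F4.] (Boundedness) The ranks of the members of an analytic set of
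well-founded relations on $\mathbb N$ are bounded by a countable ordinal.
\item[F5.] (Effective perfect set theorem) A non-empty countable $\Delta^1_1(z)$
subset of $2^\omega$ has an enumeration $x_0,x_1,\ldots$ which is
hyperarithmetical in $z$.
\item[F6.] (Kleene) A non-empty $\Sigma^1_1$ set has a member recursive in
$\mathcal O$.
\item[F7.] (Martin~\cite{Mar76}) An uncountable $\Delta^1_1$ subset of
$2^\omega$ has a member in which $\mathcal O$ is hyperarithmetical.
\end{itemize}

\section{Programs Without Local Variables}\label{sec:race}

In this section $\D$ is an arbitrary constraint domain. We show that the
local-free definable relations are those of the following definition.

\begin{definition}\label{def:hyp}
A relation $R\subseteq U$ is \emph{hyperarithmetical over} $c\in U$ if there are
$\Sigma^1_1$ sets $A_0,A_1\subseteq 2^\omega$ such that, for all $u\in U$,
\[ u\in R \quad\mbox{iff}\quad \dg_c(u)\in A_1
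          \quad\mbox{iff}\quad \dg_c(u)\notin A_0. \]
It is \emph{arithmetical over} $c$ if $A_1$ can be chosen arithmetical.
\end{definition}

Since $\dg(c)$ is computable from $\dg_c(u)$, the definitions of $A_0$ and $A_1$
may use any oracle which is hyperarithmetical in $\dg(c)$ (arithmetical in
$\dg(c)$, in the second case).

We first deal with the difficulty shown in Example~\ref{ex:guard}. A computable
test can act as a constraint if it is run by tail recursion, so that the rest of
the clause is reachable only when the test succeeds.

\begin{lemma}[Guards]\label{lem:guard}
Suppose that an oracle machine halts on the diagram of every datum. From the
machine and the signature of $\D$ one can compute a finite set of local-free,
parameter-free clauses, called a \emph{guard}, with two distinguished predicates
$\pr{test}$ and $\pr{yes}$, such that:

\noindent\textup{(i)} every body has exactly one atom, which is not negated, and
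$\pr{yes}$ occurs in no head;

\noindent\textup{(ii)} for every $v\in U$ there is exactly one maximal path from
$\pr{test}(v)$, and it is finite. It ends in $\pr{yes}(v)$ if the machine
accepts $\dg(v)$, and otherwise it contains no atom with predicate $\pr{yes}$.
\end{lemma}

The proof is in Appendix~A.

Now let $A_0$ and $A_1$ be $\Sigma^1_1$ sets, with trees $T_0(x)$ and $T_1(x)$
as in F1. We identify a sequence $(n_1,\ldots,n_k)$ with the list
$[\overline{n_k},\ldots,\overline{n_1}]$. For $i=0,1$ we take a guard, with
predicates $\pr{test}_i$ and $\pr{yes}_i$, which accepts exactly the data
$[w,s,t]$ such that $s\in T_i(\dg(w))$. The two guards have no predicate in
common. The program $\pr{Race}(A_0,A_1,c)$ consists of these guards and of the
following clauses, for $i=0,1$. All variables are data variables.

\smallskip
\begin{tabular}{ll}
1.~~ & $p(X)\leftarrow\pr{move}_1(X,\nil,\nil,\nil)$\\
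2. & $\pr{move}_i(X,S,S',N)\leftarrow\pr{move}_i(X,S,S',[\nil|N])$\\
3. & $\pr{move}_i(X,S,S',N)\leftarrow\pr{test}_i([c|X],[N|S],S')$\\
4. & $\pr{yes}_i([C|X],S,S')\leftarrow\neg\pr{move}_{1-i}(X,S',S,\nil)$
\end{tabular}
\smallskip

\noindent This program is local-free. It describes a game in which two players
take turns in descending their own trees, and a player who cannot move loses.
Suppose that exactly one of the trees has an infinite branch. Then every play is
finite, which gives local stratification, and the owner of that tree wins, which
gives the intended meaning.

\begin{proposition}\label{prop:race}
If $R$, $c$, $A_0$, and $A_1$ are as in Definition~\ref{def:hyp}, then
$\pr{Race}(A_0,A_1,c)$ is locally stratified and its predicate $p$ defines $R$.
If $A_1$ is arithmetical, then $R$ is also defined in a stratified local-free
program with parameters in $c$. Both programs are computed from $c$, the
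signature, and the definitions of the sets.
\end{proposition}

\begin{proposition}\label{prop:upper}
Every relation defined in a local-free, locally stratified program with
parameters in $c$ is hyperarithmetical over $c$. It is arithmetical over $c$ if
the program is stratified. For a parameter-free program and $c=\nil$, the sets
$A_0$ and $A_1$ depend on $\D$ only through its signature.
\end{proposition}

These propositions are proved in Appendix~B. Together they give the following
characterization.

\begin{theorem}[Expressive Power of Local-Free Programs]\label{th:power}
Over every constraint domain, a relation is local-free definable iff it is
hyperarithmetical over some $c\in U$. It is defined in a stratified local-free
program iff it is arithmetical over some $c\in U$.
\end{theorem}

\section{Elimination of Local Variables}\label{sec:elim}

We first consider elimination over one given domain, and then elimination which
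is correct over all models of a theory.

\subsection{Elimination over a Given Domain}

\begin{definition}[Tame Domain]
$\D$ is \emph{tame} if the set $\Dg$ is $\Delta^1_1$ and, for every $c\in U$,
the set $\Dg(c)$ is $\Delta^1_1(\dg(c))$.
\end{definition}

Tameness only limits the logical complexity of the property of being a diagram.
It does not require a countable carrier or a decidable theory.

\begin{definition}[Homogeneous Domain]
$\D$ is \emph{homogeneous over} $c\in U$ if, whenever $\dg_c(u)=\dg_c(u')$, for
every $b\in D$ there is $b'\in D$ such that $\dg_c([u|b])=\dg_c([u'|b'])$.
\end{definition}

For a countable carrier this says that $\D$, with the leaves of $c$ named, is
ultrahomogeneous, that is, a Fra\"{\i}ss\'e limit~\cite{Hod93}. By applying the
definition to $[d|u]$ and $[d|u']$, we see that homogeneity over $c$ implies
homogeneity over $[c|d]$, for every $d\in U$.

The proof of the main theorem has three parts. (i)~Over a homogeneous domain
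with countably many diagrams, a program can be evaluated on diagrams instead of
data, and Proposition~\ref{prop:race} turns this evaluation into a local-free
program. (ii)~If there are uncountably many diagrams, then local variables can
simulate a quantifier over $2^\omega$, which local-free programs cannot do.
(iii)~If there are countably many, then a single predicate describes how tuples
can be extended, and a local-free definition of it forces homogeneity.

\begin{proposition}\label{prop:suff}
Let $\D$ be homogeneous over $c$, and let $\Dg(c)$ have an enumeration which is
hyperarithmetical in $\dg(c)$. Then every relation defined in a locally
stratified program $P$ with parameters in $c$ is hyperarithmetical over $c$. If
the enumeration is arithmetical in $\dg(c)$ and $P$ is stratified, then the
relation is arithmetical over $c$. In both cases definitions of $A_0$ and $A_1$
can be computed from $P$ and the predicate.
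\end{proposition}

We say that $\D$ has the \emph{projection property} if, for every local-free
definable relation $R$, the relation
$\{u\mid [u,b]\in R \mbox{ for some } b\in D\}$ is local-free definable.

\begin{proposition}\label{prop:proj}
If $\D$ is tame and local variables can be eliminated from every locally
stratified program, then $\D$ has the projection property.
\end{proposition}

\begin{proposition}\label{prop:nec}
If $\D$ is tame and has the projection property, then $\Dg$ is countable and
$\D$ is homogeneous over some $c\in U$.
\end{proposition}

The proofs of Propositions~\ref{prop:suff}--\ref{prop:nec} are in Appendix~C. We
can now state our main result.

\begin{theorem}[Elimination of Local Variables]\label{th:main}
For a tame constraint domain $\D$ the following are equivalent.

\noindent\textup{(1)} Local variables can be eliminated from every locally
stratified program.

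\noindent\textup{(2)} $\D$ has the projection property.

\noindent\textup{(3)} $\Dg$ is countable and $\D$ is homogeneous over some
$c\in U$.

\noindent If these conditions hold then, for each finite set of parameters, an
algorithm performs the elimination on all locally stratified programs with those
parameters. If, in addition, every $\Dg(d)$ has an enumeration which is
arithmetical in $\dg(d)$, then stratified programs can be transformed into
stratified local-free programs.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:proj} and~\ref{prop:nec} show that (1) implies (2) and
that (2) implies (3). Assume (3), and enlarge $c$ so that it contains the given
parameters. The set $\Dg(c)\subseteq\Dg$ is countable. By tameness and F5, it
has an enumeration which is hyperarithmetical in $\dg(c)$. Now (1) and the last
two claims follow from Propositions~\ref{prop:suff} and~\ref{prop:race}. \qed
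\end{proof}

\subsection{Elimination over All Models of a Theory}

The transformation of Theorem~\ref{th:main} uses the knowledge of which diagrams
are realized in $\D$. A constraint solver does not provide this knowledge.
Consider a method which transforms stratified parameter-free programs, is
correct over every domain, and consults the domain only by asking whether first
order sentences hold. Its output is then correct over all models of the theory
of the domain. We now determine when an output of this kind exists.

Given a theory $\Th$, a \emph{$\Th$-program} is a parameter-free program which
is locally stratified over every model of $\Th$. A predicate $p$ of a
$\Th$-program is \emph{invariant} if, for all models $\D\subseteq\D'$ of $\Th$
and all data $u$ over $\D$, the atom $p(u)$ has the same truth value over $\D$
and over $\D'$.

\begin{theorem}[Elimination Relative to a Theory]\label{th:theory}
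Let $\Th$ be a complete, decidable theory with quantifier elimination, over a
finite signature.

\noindent\textup{(i)} A predicate $p$ of a $\Th$-program $P$ is invariant iff
some local-free $\Th$-program defines the same relation as $p$ over every model
of $\Th$. An algorithm computes such a program from $P$ and $p$ whenever one
exists.

\noindent\textup{(ii)} All predicates of all $\Th$-programs are invariant iff,
for every $n$, there are only finitely many formulas in $z_1,\ldots,z_n$ up to
equivalence in $\Th$. If this condition fails, some stratified $\Th$-program has
a predicate which is not invariant.
\end{theorem}

The proof is in Appendix~D. For theories with infinite models, the condition
in~(ii) is $\omega$-categoricity, by the Ryll-Nardzewski theorem~\cite{Hod93}.
It holds for dense linear orders without endpoints and for atomless boolean
algebras. It fails for linear and for polynomial arithmetic.

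\section{Examples of Constraint Domains}\label{sec:examples}

\subsection{Domains with Countably Many Diagrams}

In each of the following domains, $\Dg$ and all sets $\Dg(c)$ have recursive
enumerations. Thus the domain is tame and, if elimination is possible, it can be
made to preserve stratification.

\smallskip\noindent\emph{Integers, rationals, and trees.} In a computable
structure we enumerate the diagrams by enumerating the data. If each element is
determined by its diagram, the structure is trivially homogeneous over $\nil$.
Hence local variables can be eliminated over the integers and the rationals with
$0,1,+,<$, over the ordered field of real algebraic numbers, and over the finite
trees of a finite signature.

\smallskip\noindent\emph{Complex numbers.} An isomorphism between finitely
generated subfields of $\mathbb C$ extends to any further element. So
$(\mathbb C,0,1,+,\times)$ is homogeneous over $\nil$. All diagrams in $\Dg(c)$
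are realized in any countable, algebraically closed subfield of infinite
transcendence degree that contains the leaves of $c$, and such a field has a
computable copy~\cite{Rab60}. Hence local variables can be eliminated, although
they range over an uncountable set.

\smallskip\noindent\emph{Difference constraints.} In
$(\mathbb R,\,0,\,x\mapsto x\!+\!1,\,<)$ the diagram of a tuple amounts to the
integer parts of its elements, together with the relative order of $0$ and their
fractional parts. These finite descriptions can be enumerated. The domain is
homogeneous over $\nil$ because $[0,1)$ is dense and has no maximum. Hence local
variables can be eliminated.

\smallskip\noindent\emph{Finite sets.} Consider the finite subsets of
$\mathbb N$ with $\emptyset,\cup,\cap,\setminus$ and the predicates $|X|\geq k$,
for $k=1,\ldots,K$. This structure is computable. Given $c$, take two sets of
sizes $K$ and $2K$ which are disjoint from the leaves of $c$. They have the same
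diagram over $c$, but only the second can be split into two parts with at least
$K$ elements each. So the domain is homogeneous over no $c$, and local variables
cannot always be eliminated.

\subsection{The Ordered Real Numbers}

In $(\mathbb R,0,1,+,<)$ distinct numbers have distinct diagrams. This domain is
tame, with or without multiplication. Indeed, $x$ is a diagram iff it marks one
shape, the cuts it describes for the leaves are real numbers, and all its bits
are correct for these numbers. This is an arithmetical condition, and for
$\Dg(c)$ we add agreement with $\dg(c)$. By Theorem~\ref{th:main}, elimination
is not always possible.

We can say exactly when it is possible. Let $\mathcal R$ be any expansion of
$(\mathbb R,0,1,+,<)$ by finitely many Borel functions and relations. We regard
$U$ as the disjoint union of countably many spaces $\mathbb R^m$, one for each
shape.

\begin{theorem}\label{th:reals}
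Over $\mathcal R$, a relation is local-free definable iff it is Borel.
\end{theorem}

\begin{proof}
The maps $\dg$ and $\dg_c$ are Borel and injective. If $R$ is local-free
definable then, by Theorem~\ref{th:power} and F2, both $R$ and its complement
are analytic. So $R$ is Borel. Conversely, if $R$ is Borel, the images of $R$
and of $U-R$ under $\dg$ are disjoint analytic sets. Both are $\Sigma^1_1(z)$
for some $z\in2^\omega$. Let $c$ be the real number $\sum_k z(k)4^{-k-1}$. Then
$z$ is recursive in $\dg(c)$, and $\dg(u)$ is computable from $\dg_c(u)$. So $R$
is hyperarithmetical over $c$, and Theorem~\ref{th:power} applies. \qed
\end{proof}

In a stratified program, local variables which only hold intermediate results,
or which range over the integers, can therefore be eliminated.

\begin{corollary}\label{cor:countable}
Let $P$ be a stratified program over $\mathcal R$. Suppose that, for each clause
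and each ground atom $A$, only countably many valuations of the variables of the
clause give the head $A$ and a body which is true in $M(P)$. Then local
variables can be eliminated from $P$.
\end{corollary}

\begin{proof}
Each stratum of $M(P)$ is the union of the finite iterates of an immediate
consequence operator. Suppose that the lower strata and the $k$-th iterate are
Borel. For each clause, the pairs consisting of an atom and a valuation that
derives it at the next iteration form a Borel set with countable sections. By
F3, the next iterate is Borel. Hence $M(P)$ is Borel. \qed
\end{proof}

Now consider the following program \emph{Chain}, which is modelled on a
classical example of Lusin~\cite{Lus27}. All its variables are basic, its
constraints are linear, and it has two strata.

\smallskip
\begin{tabular}{rl}
1.~ & $\pr{shift}(X,B,Z)\leftarrow (B\!=\!0\vee B\!=\!1)\wedge
      X\!+\!X\!=\!B\!+\!Z\wedge 0\!\leq\!Z\wedge Z\!<\!1$\\
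2.~ & $\pr{digit}(X,1,B)\leftarrow\pr{shift}(X,B,Z)$\\
3.~ & $\pr{digit}(X,N\!+\!1,B)\leftarrow\pr{shift}(X,C,Z)\wedge
      \pr{digit}(Z,N,B)$\\
4.~ & $\pr{dyadic}(0)\leftarrow$\\
5.~ & $\pr{dyadic}(X)\leftarrow\pr{shift}(X,B,Z)\wedge\pr{dyadic}(Z)$\\
6.~ & $\pr{ndiv}(M,N)\leftarrow 0\!<\!N\wedge N\!<\!M$\\
7.~ & $\pr{ndiv}(M,N\!+\!M)\leftarrow\pr{ndiv}(M,N)$\\
8.~ & $\pr{wrong}(X,Y)\leftarrow\pr{dyadic}(Y)$\\
9.~ & $\pr{wrong}(X,Y)\leftarrow\pr{digit}(Y,N,1)\wedge\pr{digit}(X,N,0)$\\
10.~ & $\pr{wrong}(X,Y)\leftarrow M\!<\!N\wedge\pr{digit}(Y,M,1)\wedge
      \pr{digit}(Y,N,1)\wedge\pr{ndiv}(M,N)$\\
11.~ & $\pr{chain}(X)\leftarrow 0\!\leq\!Y\wedge Y\!<\!1\wedge
      \neg\pr{wrong}(X,Y)$
\end{tabular}
\smallskip

\begin{corollary}\label{cor:chain}
Over $\mathcal R$, the relation defined by $\pr{chain}$ is not local-free
definable.
\end{corollary}

\begin{proof}
For $x\in[0,1)$, let $S(x)$ be the set of positions of the digit~1 in the binary
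expansion of $x$ which has infinitely many zeros. Then $\pr{digit}(x,n,b)$ holds
iff the $n$-th digit is $b$, and $\pr{dyadic}(x)$ holds iff $S(x)$ is finite.
For positive integers $m$ and $n$, $\pr{ndiv}(m,n)$ holds iff $m$ does not
divide $n$. An infinite set of positive integers which is linearly ordered by
divisibility has an infinite complement, so it is $S(y)$ for some $y\in[0,1)$.
Hence $\pr{chain}(x)$ holds iff $S(x)$ contains such a set.

Assign distinct primes to the finite sequences of natural numbers, and let
$\nu(s)$ be the product of the primes of all prefixes of $s$. Then $\nu(s)$
divides $\nu(t)$ iff $s$ is a prefix of $t$. For a tree $T$, let
$x_T=\sum_{s\in T}2^{-\nu(s)}$. The map $T\mapsto x_T$ is continuous. Since the
numbers $\nu(s)$ are square-free, $S(x_T)=\{\nu(s)\mid s\in T\}$. Thus
$\pr{chain}(x_T)$ holds iff $T$ has an infinite branch. By F2, the relation
defined by $\pr{chain}$ is not Borel. \qed
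\end{proof}

Corollary~\ref{cor:countable} applies to clauses 1--10, so the only obstacle is
the variable $Y$ of clause~11. It cannot be removed even with the help of lists,
arbitrary real constants, multiplication, exponentiation, and transfinitely many
strata.

This example also affects linear constraints over the rationals. There
elimination is always possible, by Theorem~\ref{th:main}. But
$(\mathbb Q,0,1,+,<)$ and $(\mathbb R,0,1,+,<)$ have the same first order
theory. So no method which is correct over all models of that theory can
eliminate the local variables of \emph{Chain}, even when it is used over the
rationals.

\subsection{The Role of Local Stratification and of Tameness}

In Theorem~\ref{th:main} the output may have to be non-stratified even when the
input is stratified.

\begin{example}
Let $D=\mathbb N\times\mathbb N$, with successor and truncated predecessor on
the second component. Let one predicate hold of the pairs $(n,n)$, and let
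another predicate $J$ hold of $(n,m)$ iff $m$ belongs to the $n$-th Turing jump
$\emptyset^{(n)}$. This countable structure is hyperarithmetical, and hence
tame. Each element can be computed from its diagram, so Condition~(3) of
Theorem~\ref{th:main} holds.

The relation $\{[\overline n,\overline m]\mid m\in\emptyset^{(n)}\}$ is defined
in a stratified program with one local variable $B$, by using a guard which
checks that $B$ is $(n,m)$ and that $J(B)$ holds. This relation is not
arithmetical, whereas every $\dg(c)$ is. By Theorem~\ref{th:power}, it is
defined in no stratified local-free program.
\end{example}

The hypothesis of tameness cannot simply be dropped.

\begin{example}
Let $S$ be a set of positive integers which is not hyperarithmetical. Let $\D$
have one unary function, consisting of one cycle of length $n$ for each
$n\in S$. This countable domain is homogeneous over $\nil$, and every single
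diagram is recursive. The relation $\{\overline n\mid n\in S\}$ is defined by a
guard and one local variable. By Theorem~\ref{th:power}, it is not local-free
definable.
\end{example}

\section{Related Work and Conclusions}\label{sec:related}

Local variables have been recognized as an obstacle to the transformation of
negation since the work of Sato and Tamaki~\cite{SaT84}. For definite programs
over finite trees, their elimination was studied by Proietti and
Pettorossi~\cite{PrP95} and by \'Alvez and Lucio~\cite{AlL05a}. The latter
authors also treated a class of programs with negation, under a completion-based
semantics~\cite{AlL05b}. In these settings the possible values of a variable can
be enumerated.

Our starting point is the rule system of~\cite{FPP04}. Seki~\cite{Sek10} later
showed that the combination of negative unfolding and folding needs stronger
conditions than those given there (see also~\cite{PPS10}). None of our proofs
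uses the correctness theorem of~\cite{FPP04}.

The work closest to ours in its aim is that of Pettorossi, Proietti, and
Senni~\cite{PPS06}. They prove properties of programs on lists of reals, with
linear constraints, by eliminating local variables. Their strategy is incomplete
because the properties it is meant to prove are undecidable. That argument
leaves open whether an equivalent local-free program exists, since local-free
programs can define undecidable relations. Corollary~\ref{cor:chain} shows that,
for unrestricted stratified programs over that domain, it need not exist.
Theorem~\ref{th:main} shows that over the rationals it always does.

Blair, Marek, and Schlipf~\cite{BMS95} proved that locally stratified programs
over finite trees define exactly the hyperarithmetical sets.
Theorem~\ref{th:power} extends this result to local-free programs over arbitrary
constraint domains. The use of clauses with one body atom for simulating
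machines while controlling dependencies comes from this line of work (see
also~\cite{ChB94}). The game played by the program \emph{Race} is the classical
comparison of two trees, used by Blackwell~\cite{Bla67} in the theory of
analytic sets.

The difference between quantifying over integers and over reals was studied by
Cucker~\cite{Cuc92} for Blum--Shub--Smale machines. He related the first kind of
quantifier to Borel sets of finite rank and showed that the second kind is
stronger. Theorem~\ref{th:reals} and Corollary~\ref{cor:chain} are counterparts
of his results for constraint logic programs. They need linear constraints only,
and they cover all Borel ranks. Theorem~\ref{th:main} shows that the failure of
elimination is not peculiar to the reals: it occurs in every tame domain with
uncountably many diagrams.

On the side of model theory, the link between homogeneity and the elimination of
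quantifiers from infinitary formulas is a standard use of the back-and-forth
method~\cite{Hod93}. Countable structures that become ultrahomogeneous after
naming finitely many elements were studied by Adams and Cenzer~\cite{AdC17}.
Theorem~\ref{th:theory}(i) is in the tradition of preservation theorems for
infinitary logic, such as that of Malitz~\cite{Mal69}. To our knowledge, the
characterizations in Theorems~\ref{th:main} and~\ref{th:theory}, in which the
result of the elimination must be a finite, locally stratified program, are new.

For the design of transformation strategies, our results distinguish three
situations. For domains like dense orders, the knowledge provided by the solver
is enough for eliminating all local variables. For domains like the rationals
and the complex numbers, all local variables can be eliminated, but only by
using facts about the domain that are not first order. For the ordered reals, no
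strategy can succeed on all programs, and one has to work within a restricted
class, such as that of Corollary~\ref{cor:countable}.

We leave three questions open: which domains admit elimination when the output
may not use lists, what replaces Theorem~\ref{th:main} for domains that are not
tame, and when elimination can also preserve termination.

\section{Appendices}

\subsection{Appendix A}

\noindent\emph{Proof of Lemma~\ref{lem:paths}.} Strata do not increase along a
path, and they decrease at negative steps. So a locally stratified program has
no bad path. For the converse, write $A\succ B$ if some finite path from $A$ to
$B$ has a negative step. If there is no bad path, $\succ$ is well-founded and we
can define $\rk(A)=\sup\{\rk(B)+1\mid A\succ B\}$. By induction and the
countability hypothesis, $\rk(A)$ is countable. If there is a step from $A$ to
$B$, then $B\succ C$ implies $A\succ C$, and so $\rk(A)\geq\rk(B)$. If the step
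is negative, then $\rk(A)>\rk(B)$. Thus $\rk$ is a local stratification.
\hfill$\Box$

\medskip\noindent\emph{Proof of Lemma~\ref{lem:cover}.} A covering maps the
paths from $A$ onto the paths from $\pi(A)$, and it preserves the signs of the
steps. In Case~(i), we compose a local stratification of $\Delta$ with $\pi$. In
Case~(ii), a bad path of $\Delta$ would be the image of a bad path of $\Gamma$,
so $\Delta$ is locally stratified by Lemma~\ref{lem:paths}.

Let $M=M(\Delta)$ and $N=\pi^{-1}(M)$. A clause of $\Gamma$ is deleted in
forming $\Gamma^N$ iff its image is deleted in forming $\Delta^M$. So $\pi$ is a
covering from $\Gamma^N$ to $\Delta^M$. By induction on $k$, an atom $A$ belongs
to the $k$-th iterate of the immediate consequence operator of $\Gamma^N$ iff
$\pi(A)$ belongs to the $k$-th iterate for $\Delta^M$. Hence the least model of
$\Gamma^N$ is $\pi^{-1}(M)=N$. Thus $N$ is stable and $N=M(\Gamma)$.

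For later use we note that, by the correspondence between paths and by induction
on $\succ$, we also have $\rk(A)=\rk(\pi(A))$. \hfill$\Box$

\medskip\noindent\emph{Proof of Lemma~\ref{lem:guard}.} We use deterministic
machines with finitely many states and $k$ registers, each holding a datum. A
state $\ell$ is a predicate, and a configuration is a ground atom
$\ell(r_1,\ldots,r_k)$. Each non-halting state carries one instruction of one of
the following four kinds. Here $B$ and the variables in $\mathbf B$ are basic,
all other variables are data variables, and $\mathbf R$ stands for the remaining
registers.

\smallskip\noindent
(a) Assignment: $\ell(R_1,\ldots,R_k)\leftarrow\ell'(t_1,\ldots,t_k)$, where the
terms $t_j$ are built from $R_1,\ldots,R_k$ and $\nil$ by pairing.

\smallskip\noindent
(b) Decomposition:
\[\begin{array}{l}
\ell(\nil,R,\mathbf R)\leftarrow\ell'(\nil,R,\mathbf R)\\
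\ell(B,R,\mathbf R)\leftarrow\ell''(B,R,\mathbf R)\\
\ell([X|Y],R,\mathbf R)\leftarrow\ell'''(X,Y,\mathbf R)
\end{array}\]
(c) Application of a function symbol $f$ of $\D$:
$\ell(R,\mathbf B,\mathbf R)\leftarrow\ell'(f(\mathbf B),\mathbf B,\mathbf R)$.

\smallskip\noindent
(d) Branching on a predicate symbol $g$ of $\D$, where $g(\mathbf B)$ and
$\neg g(\mathbf B)$ are constraints:
\[\begin{array}{l}
\ell(\mathbf B,\mathbf R)\leftarrow g(\mathbf B)\wedge
   \ell'(\mathbf B,\mathbf R)\\
\ell(\mathbf B,\mathbf R)\leftarrow\neg g(\mathbf B)\wedge
   \ell''(\mathbf B,\mathbf R)
\end{array}\]
These clauses are local-free and parameter-free, and each has one body atom.
Every configuration is the head of at most one ground clause, whose body is the
next configuration.

By using registers as stacks, such a machine simulates any Turing machine. It
can also answer queries to the oracle $\dg(v)$, when $v$ is kept unchanged in
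the last register. It obtains the shape and the list of leaves of $v$ by
traversing a copy of $v$ with~(b). It evaluates a basic term, given in postfix
notation, on a stack of elements of $D$ with~(c). It then evaluates an atomic
formula with~(d). Finitely many states suffice because the signature is finite.

We take a machine which simulates the given oracle machine in this way, with
initial state $\ell_0$ and accepting state $\ell_a$, and we add the clauses
$\pr{test}(V)\leftarrow\ell_0(\nil,\ldots,\nil,V)$ and
$\ell_a(R_1,\ldots,R_k)\leftarrow\pr{yes}(R_k)$. \hfill$\Box$

\subsection{Appendix B}

\noindent\emph{Proof of Proposition~\ref{prop:race}.} For $u\in U$ and
$x=\dg_c(u)$, exactly one of $T_0(x)$ and $T_1(x)$ has an infinite branch.

\smallskip\noindent\emph{Local stratification.} Suppose that there is a bad
path. Only clause~4 gives negative steps. So, after a negative step, the path is
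at an atom $\pr{move}_i(u,s,t,\overline 0)$, for some data $u,s,t$. Before the
next negative step it uses clause~2 some number $n$ of times, then clause~3, and
then the guard. By Lemma~\ref{lem:guard} it arrives at
$\pr{yes}_i([c|u],[\overline n|s],t)$, and $[\overline n|s]\in T_i(x)$, where
$x=\dg_c(u)$. The negative step then leads to
$\pr{move}_{1-i}(u,t,[\overline n|s],\overline 0)$. Thus $u$ never changes,
while $s$ and $t$ are extended alternately, each within its own tree, infinitely
often. So both trees have infinite branches, which is a contradiction.

In a local-free program each ground atom is the head of finitely many ground
clauses. Hence Lemma~\ref{lem:paths} applies, and the program is locally
stratified.

\smallskip\noindent\emph{Correctness.} The perfect model is the least model of
its reduct. In the reduct, the instances of clause~4 which are not deleted are
facts, and every other clause has one body atom. Therefore, for $x=\dg_c(u)$,
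\begin{quote}
$(*)$~~$\pr{move}_i(u,s,t,\overline 0)$ is true iff there is $n$ such that
$[\overline n|s]\in T_i(x)$ and $\pr{move}_{1-i}(u,t,[\overline n|s],\overline 0)$
is false.
\end{quote}
Let $j$ be such that $T_j(x)$ has an infinite branch $\beta$. Then $T_{1-j}(x)$
is well-founded. We prove by induction on the node $t$ of $T_{1-j}(x)$ that, for
all finite prefixes $s$ of $\beta$:
\begin{quote}
(a) $\pr{move}_{1-j}(u,t,s,\overline 0)$ is false, and
(b) $\pr{move}_j(u,s,t,\overline 0)$ is true.
\end{quote}
By $(*)$, Claim~(a) for $t$ follows from Claim~(b) for the children of $t$.
Again by $(*)$, Claim~(b) for $t$ follows from Claim~(a) for $t$ and the next
prefix of $\beta$. Taking $s=t=\nil$, we find that
$\pr{move}_1(u,\nil,\nil,\overline 0)$ is true iff $j=1$. So $p(u)$ is true iff
$u\in R$.

\smallskip\noindent\emph{The arithmetical case.} The condition $\dg(w)\in A_1$
is obtained from a condition on $w$ and some numerals, decidable from their
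diagram, by finitely many negations and existential number quantifiers. The
decidable condition is defined by a guard together with the fact
$\pr{yes}(V)\leftarrow$. For a negation we add $q'(V)\leftarrow\neg q(V)$. For a
quantifier we add
\[ q'(V)\leftarrow s(V,\nil),\qquad s(V,N)\leftarrow q(V,N),\qquad
   s(V,N)\leftarrow s(V,[\nil|N]), \]
with new predicates $q'$ and $s$. If $q$ is the last predicate so obtained, we
add $p(X)\leftarrow q([c|X])$. The resulting program is stratified and
local-free. \hfill$\Box$

\medskip\noindent\emph{Proof of Proposition~\ref{prop:upper}.} Let $Q$ be the
program and $p$ the predicate. Let $u\in U$ and $x=\dg_c(u)$. We name the leaves
of $[c|u]$ by $z_1,\ldots,z_m$, and we replace each parameter of $Q$ by the name
of a leaf of $c$ equal to it. A \emph{symbolic datum} is a parameter-free term
with no variables other than the basic variables $z_1,\ldots,z_m$. Each symbolic
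datum has a value in $U$. The shape recorded in $x$ gives a symbolic datum
$\tau_x$ whose value is $u$.

Let $Q[x]$ be the following ground program, whose atoms are the expressions
$q(\tau)$ with $\tau$ a symbolic datum. It contains
$H\vartheta\leftarrow G\vartheta$ whenever $H\leftarrow\varphi\wedge G$ is in
$Q$, the substitution $\vartheta$ replaces the variables of this clause by
symbolic data (basic terms for basic variables), and $\varphi\vartheta$ holds
according to $x$. The program $Q[x]$ is countable, and it is arithmetical in
$x$, uniformly.

We claim that evaluation is a covering from $Q[x]$ to $\pr{ground}(Q)$. It
clearly maps clauses to clauses. Conversely, suppose that a valuation $v$
satisfies the constraint of a clause with head $q(t)$, and that $v(t)$ is the
value of $\tau$. Since $t$ is a pattern, we have $\tau=t\vartheta$ for a
substitution $\vartheta$ such that $X\vartheta$ has value $v(X)$, for every
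variable $X$ of $t$. The clause has no other variables. So $\vartheta$ gives a
clause of $Q[x]$ with head $q(\tau)$, whose image is the ground clause given by
$v$. This proves the claim.

By Lemma~\ref{lem:cover}, $Q[x]$ has exactly one stable model, and this model
contains $p(\tau_x)$ iff $p(u)\in M(Q)$. The definition of $Q[x]$ makes sense
for every $x\in2^\omega$ which marks exactly one shape, that of a datum of the
form $[c|u]$. Let $A_1$ be the set of such $x$ for which some stable model of
$Q[x]$ contains $p(\tau_x)$. Let $A_0$ be the set of those for which some stable
model does not. Being a stable model of $Q[x]$ is an arithmetical condition, so
both sets are $\Sigma^1_1$, and they satisfy Definition~\ref{def:hyp}. Their
definitions do not refer to $\D$.

If $Q$ is stratified, then $M(Q[x])$ is built in a fixed finite number of
stages, each recursively enumerable in $x$ and the earlier stages. So $A_1$ is
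arithmetical. \hfill$\Box$

\subsection{Appendix C}

\noindent\emph{Proof of Proposition~\ref{prop:suff}.} Let $\pi$ map each ground
atom $q(u)$ to the pair $\langle q,\dg_c(u)\rangle$. Let $\Delta$ be the ground
program whose atoms are these pairs and whose clauses are the images of the
clauses of $\pr{ground}(P)$.

We show that $\pi$ is a covering. Consider a ground clause with head $q(u)$,
obtained from a clause $\gamma$ of $P$, and let $w$ be the list of the values
given to the variables of $\gamma$. Let $\dg_c(u')=\dg_c(u)$. By applying
homogeneity to the leaves of $w$, one at a time, we get $w'$ such that
$\dg_c([u'|w'])=\dg_c([u|w])$. This diagram records that the basic variables
have values in $D$, that the constraint of $\gamma$ holds, and that the argument
of the head is equal to the first component. It also determines the images of
the body atoms. So $w'$ gives a ground clause with head $q(u')$ and with the
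same image, as required.

Since $\Dg(c)$ is countable, Lemma~\ref{lem:cover}(ii) shows that $\Delta$ is
locally stratified and that
\[ (\dagger)\qquad p(u)\in M(P)\quad\mbox{iff}\quad
   \langle p,\dg_c(u)\rangle\in M(\Delta). \]
From $\dg_c(w)$ we can decide whether $w$ is a list of values for the variables
of $\gamma$ that satisfies its constraint, and we can compute the diagrams in
the image of the resulting ground clause. So $\Delta$ is determined by $P$ and
the set $\Dg(c)$.

Let $e=(x_0,x_1,\ldots)$ be the given enumeration, and represent each diagram by
its least index. Then $\Delta$ is arithmetical in $e$. Let $A_1$ be the set of
all $x_k$ such that some stable model of $\Delta$ contains
$\langle p,x_k\rangle$. Let $A_0$ be the set of all $x_k$ such that some stable
model does not. These sets are $\Sigma^1_1(e)$. By $(\dagger)$, the uniqueness
of the stable model, and the remark after Definition~\ref{def:hyp}, the relation
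defined by $p$ is hyperarithmetical over $c$.

If $P$ is stratified, then $M(\Delta)$ is built in finitely many arithmetical
stages, and so $A_1$ is arithmetical in $e$. In both cases, once a definition of
$e$ from $\dg(c)$ has been fixed, the definitions of $A_0$ and $A_1$ are
obtained effectively from $P$ and $p$. \hfill$\Box$

\medskip\noindent\emph{Proof of Proposition~\ref{prop:proj}.} Let $R$ be defined
by the predicate $r$ of a local-free, locally stratified program $Q$ with
parameters in $c$. We add the clause $p(X)\leftarrow r(X,B)$, where $p$ is new
and $B$ is basic. It suffices to show that the resulting program is locally
stratified. For this we need a countable ordinal that bounds the strata of all
atoms $r(u)$.

Let $x=\dg_c(u)$. By the proofs of Proposition~\ref{prop:upper} and
Lemma~\ref{lem:cover}, $\rk(r(u))$ is the rank of $r(\tau_x)$ in the relation
$\succ$ of $Q[x]$. After coding atoms by numbers, this relation is a Borel
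function of $x$, and it is well-founded for all $x$ in the Borel set $\Dg(c)$.
By F2 and F4 the ranks are bounded by a countable ordinal $\alpha$. We use $\rk$
for the atoms of $Q$, and we put all atoms $p(u)$ in stratum $\alpha$.
\hfill$\Box$

\medskip\noindent\emph{Proof of Proposition~\ref{prop:nec}.}

\noindent\emph{Countability.} Suppose that $\Dg$ is uncountable. A diagram is
determined by a shape and by the diagram of the list of leaves. So, for some
$n$, the set $X=\{\dg(a)\mid a\in D^n\}$ is uncountable. By tameness it is
$\Delta^1_1$.

Write $X$ as the projection of the set of branches of a recursive tree $S$ on
$2\times\mathbb N$. Call a node of $S$ \emph{large} if the branches through it
have uncountably many projections. The root is large, and every large node has
two large extensions with incompatible first components. Hence there is a family
of nodes $(\sigma_s,\tau_s)\in S$, indexed by the finite binary sequences $s$,
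such that the nodes indexed by $s0$ and $s1$ extend the node indexed by $s$, and
$\sigma_{s0}$ and $\sigma_{s1}$ are incompatible. Being such a family is an
arithmetical condition. By F6 there is such a family $e$ which is recursive in
$\mathcal O$. It gives a continuous injection
\[ g:2^\omega\rightarrow X,\qquad
   g(y)=\textstyle\bigcup_k\sigma_{y\upharpoonright k}. \]
Membership in the range of $g$ is arithmetical in $e$, and the inverse of $g$ is
computable from $e$. By F7 there is $c\in D^n$ such that $\mathcal O$, and hence
$e$, is hyperarithmetical in $\dg(c)$.

Let $F\subseteq2^\omega\times2^\omega$ be the arithmetical set of pairs $(y,y')$
such that $y$ codes a tree and $y'$ codes an infinite branch of it. The
projection $E$ of $F$ to the first component is analytic and, by F2, not Borel.
Consider the relation between $a\in D^n$ and $b\in D^n$ which holds iff
$\dg(a)=g(y)$ and $\dg(b)=g(y')$ for some $(y,y')\in F$. This condition is
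arithmetical in $e$ and the two diagrams. So the relation is hyperarithmetical
over $c$, however its arguments are packed into one datum. By
Theorem~\ref{th:power} it is local-free definable.

We apply the projection property $n$ times, once for each component of $b$.
Since every $g(y')$ is the diagram of some $b\in D^n$, we find that
\[ R=\{a\in D^n\mid \dg(a)=g(y)\mbox{ for some }y\in E\} \]
is local-free definable. So $R$ is hyperarithmetical over some $d\in U$, with
sets $A_0$ and $A_1$. Let $\rho$ be a Borel map such that
$\rho(\dg_d(u))=\dg(u)$ for all $u$. Since $g$ is injective and its range is
contained in $X$, for all $y\in2^\omega$ we have
\[ y\notin E\quad\mbox{iff}\quad
   \mbox{there is } x\in\Dg(d)\cap A_0 \mbox{ such that } \rho(x)=g(y). \]
The set $\Dg(d)$ is Borel by tameness. So the complement of $E$ is analytic and,
by F2, $E$ is Borel. This is a contradiction.

\smallskip\noindent\emph{Homogeneity.} Since $\Dg$ is countable and
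$\Delta^1_1$, by F5 it has a hyperarithmetical enumeration $x_0,x_1,\ldots$ The
relation
\[ \{[[w,\overline k],b]\mid w\in U,\ k\in\mathbb N,\ b\in D,\
   \dg([w|b])=x_k\} \]
is hyperarithmetical over $\nil$. By Theorem~\ref{th:power} and the projection
property, the relation
\[ \pr{Ext}=\{[w,\overline k]\mid \dg([w|b])=x_k\mbox{ for some }b\in D\} \]
is hyperarithmetical over some $c\in U$. In particular, membership of a datum in
$\pr{Ext}$ depends only on its image under $\dg_c$.

We show that $\D$ is homogeneous over this $c$. Let $\dg_c(u)=\dg_c(u')$ and
$b\in D$. Put $w=[c|u]$ and $w'=[c|u']$, and choose $k$ such that
$x_k=\dg([w|b])$. Then $[w,\overline k]\in\pr{Ext}$. The leaves of
$[c|[w,\overline k]]$ are those of $[c|u]$, with the leaves of $c$ repeated, and
similarly for $w'$. So $\dg_c([w,\overline k])=\dg_c([w',\overline k])$, and
therefore $[w',\overline k]\in\pr{Ext}$. Hence $\dg([w'|b'])=\dg([w|b])$ for
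some $b'\in D$, which gives $\dg_c([u'|b'])=\dg_c([u|b])$. \hfill$\Box$

\subsection{Appendix D}

\noindent\emph{Proof of Theorem~\ref{th:theory}.} We take $c=\nil$ throughout.
We first show that $p$ is invariant iff the truth value of $p(u)$ depends only
on $\dg(u)$, across all models of $\Th$. The latter property implies invariance,
because a datum keeps its diagram in a larger model. Conversely, let $u_1$ over
$\D_1$ and $u_2$ over $\D_2$ have the same diagram. By completeness and
quantifier elimination, their leaves satisfy the same first order formulas. By
elementary amalgamation~\cite{Hod93}, $\D_1$ and $\D_2$ can be embedded in one
model of $\Th$ so that $u_1$ and $u_2$ have the same image. If $p$ is invariant,
then $p(u_1)$ and $p(u_2)$ have the same truth value.

\smallskip\noindent(i) If a local-free $\Th$-program defines the same relation
as $p$ over all models, then $p$ is invariant by the last claim of
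Proposition~\ref{prop:upper}.

Conversely, let $p$ be invariant. Let $A_1$ be the set of all $x$ for which
there exist a model of $\Th$ whose carrier is a subset of $\mathbb N$, a datum
$u$ over it with $\dg_c(u)=x$, and a stable model of $\pr{ground}(P)$ over it
which contains $p(u)$. Define $A_0$ in the same way, with a stable model which
does not contain $p(u)$. These sets are $\Sigma^1_1$, and their definitions are
computable from $P$ and $p$. By the L\"owenheim--Skolem theorem, every diagram
realized in a model of $\Th$ is realized in a countable model. So, over every
model of $\Th$, the sets $A_0$ and $A_1$ satisfy Definition~\ref{def:hyp} for
the relation defined by $p$. By Proposition~\ref{prop:race}, the program
$\pr{Race}(A_0,A_1,\nil)$ is as required.

\smallskip\noindent(ii) Suppose that there are finitely many inequivalent
formulas for each $n$. Then every complete type is isolated by one formula.
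Since $\Th$ is complete, all its models realize all types, and so they have the
same countable set $\Dg(c)$. They are also homogeneous over $c$. Indeed, if
$\psi(z_1,\ldots,z_{m+1})$ isolates the type of the leaves of $[u|b]$, then by
completeness and quantifier elimination the truth of $\exists z_{m+1}\,\psi$
depends only on $\dg(u)$. Hence the ground program $\Delta$ in the proof of
Proposition~\ref{prop:suff} is the same for all models, and $(\dagger)$ shows
that every predicate is invariant.

Now suppose that there are infinitely many inequivalent formulas for some $n$.
Let $X$ be the set of the diagrams of $n$-tuples in models of $\Th$. By
quantifier elimination, $X$ can be identified with the space of complete
$n$-types. It is infinite and compact, so it has a non-isolated point. Since
$\Th$ is decidable, the finite prefixes of the members of $X$ form a recursive
tree. A node of this tree is a prefix of a non-isolated point iff it has
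arbitrarily many pairwise incompatible extensions in the tree. This is an
arithmetical condition. So the lexicographically least non-isolated point $x^*$
of $X$ is arithmetical.

By Proposition~\ref{prop:race}, there is a single stratified parameter-free
program with a predicate $r$ which defines $\{u\mid\dg(u)=x^*\}$ over every
model. We add the clause $p(\nil)\leftarrow r(Y)$, where $p$ is new and $Y$ is a
data variable. Some model of $\Th$ realizes $x^*$ and, by the omitting types
theorem~\cite{Hod93}, some model omits it. The atom $p(\nil)$ is true over the
first model and false over the second. Since $\Th$ is complete, $\nil$ has the
same diagram in both. Hence $p$ is not invariant. \hfill$\Box$

\end{document}
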